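# A Converse Theorem for Interior Proximal Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we characterize the distance-like functions for which the proximal method keeps its two classical guarantees, the efficiency estimate for the objective values and the stability of the iterates. We consider sums of copies of a smooth strictly convex distance with nondegenerate Hessian on the diagonal, and we require the guarantees for all stepsizes and any number of copies. Each guarantee then holds if and only if the distance satisfies a three-point inequality with respect to a Bregman distance. Without constraints, only Bregman distances qualify. For second-order homogeneous kernels, the condition of Yamashita, Kanzow, Morimoto and Fukushima is necessary and sufficient once an endpoint is included. For any other such kernel, geometrically growing stepsizes can increase the distance to the solution set by a factor exponential in the dimension. We also show that the logarithmic-quadratic method diverges with a constant stepsize on a monotone linear complementarity problem in $\ell^2$ whenever its quadratic weight is below its logarithmic weight. Finally, we construct a logarithmic-quadratic distance on the semidefinite cone that satisfies the three-point inequality.

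## 1 Introduction

Let $\Omega\subseteq\Re^n$ be a nonempty open convex set, and let $f$ be a closed proper convex function on $\Re^{nN}$. We study the problem

$$(P)\qquad \min\{f(x)\mid x=(x_1,\dots,x_N),\ x_i\in\operatorname{cl}\Omega\}.$$

The basic case is $\Omega=(0,\infty)$, to which linear constraints reduce through slack variables. Given a distance-like function $d$ on $\Omega\times\Omega$ and stepsizes $\lambda_k>0$, the interior proximal method computes

$$x^k:=\operatorname{argmin}\Big\{f(x)+\lambda_k^{-1}\sum_{i=1}^N d(x_i,x_i^{k-1})\ \Big|\ x\in\Omega^N\Big\}.\tag{1}$$

For $\Omega=\Re^n$ and $d(x,y)=\frac12\|x-y\|^2$, the distance from $x^k$ to any solution $z$ is nonincreasing [19], and Güler [13] proved

$$f(x^k)-f(z)\le\frac{\|z-x^0\|^2}{2\sigma_k},\qquad \sigma_k:=\sum_{j=1}^k\lambda_j.\tag{2}$$

Neither guarantee involves the dimension or restricts the stepsizes.

A long line of work has carried these guarantees to other distances. Bregman distances were treated in [7, 8]. Another family consists of the homogeneous distances

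$$d(x,y)=y^r\varphi(x/y),\qquad x,y>0.\tag{3}$$

Put $\theta:=\varphi''(1)$. The case $r=1$ gives the $\varphi$-divergences, for which the analogue of (2) is known under the condition

$$\theta(1-1/t)\le\varphi'(t)\le\theta\log t\qquad\forall t>0,\tag{4}$$

see [2, 14, 22]. For $r=2$, Auslender, Teboulle and Ben-Tiba [3, 4] introduced, among others, the logarithmic-quadratic kernel

$$\varphi(t)=\mu(t-1-\log t)+\frac\nu2(t-1)^2\tag{5}$$

with $\nu>\mu>0$. Yamashita, Kanzow, Morimoto and Fukushima [23] based their infeasible method on the wider class of kernels satisfying

$$(1-1/t)\big(\theta+\alpha(t-1)\big)\le\varphi'(t)\le\theta(t-1)\qquad\forall t>0\tag{6}$$

for some $\alpha\in(\theta/2,\theta)$. Further distances and extensions to variational inequalities appear in [5, 6, 20]. Auslender and Teboulle [2] unified much of the theory by postulating a three-point inequality. Recent work addresses convergence of Bregman iterates [9] and rates for logarithmic barriers [11].

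The conditions on $d$ in this literature are sufficient ones, designed to make a particular proof work. To our knowledge, it has not been determined whether some other proof could give the same guarantees for a wider class. We show that it cannot. Our results are the following.

- For a smooth nondegenerate distance, an estimate of type (2), or a stability bound, holds for all $N$ and all stepsizes if and only if $d$ satisfies a three-point inequality with respect to a Bregman distance (Theorem 4.1). If $\Omega=\Re^n$, then $d$ itself must be a Bregman distance.
- For (3), the exact condition is (4) when $r=1$, and (6) with $\alpha=\theta/2$ when $r=2$. Every other kernel is exponentially unstable in $N$ for stepsizes with a sufficiently large geometric growth factor (Theorem 4.2).
- For (5) with $\nu<\mu$, the iterates can be unbounded even with a constant stepsize, on a monotone linear complementarity problem in $\ell^2$ (Theorem 5.1).
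- The direct matrix transcription of (5) violates the condition for all $\mu,\nu>0$. A different extension satisfies it when $\nu\ge\mu$. For $\nu>\mu$, this extension gives a convergent infeasible method for semidefinitely constrained convex programs that have a Lagrange multiplier, and for solvable monotone variational inequalities under a maximality assumption (Theorem 6.1).

The negative results concern bounds that are uniform in the dimension. We do not claim that the methods fail to converge in a fixed finite dimension, where weaker conditions can suffice [14].

The closest earlier converse that we know is due to Alvarez, Bolte and Brahic [1]. They characterized Hessian metrics by the integrability of the vector fields $y\mapsto y-z$, and their argument is one step of Lemma 2.1. We also borrow the construction of a potential from the absence of positive cycles [17, Section 24] and convex interpolation by a maximum of affine functions [17, 21]. The main new step turns an arbitrary violation of the three-point inequality into a travelling wave that is a trajectory of (1) for a single convex function.

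Section 2 introduces the distances and relates the three-point inequality to loops. Section 3 states the algorithm and the two guarantees, and Section 4 proves the characterization. Sections 5 and 6 deal with constant stepsizes and semidefinite constraints. Section 7 lists some remaining questions.

We use the Euclidean norm for vectors, and the trace inner product with the Frobenius norm for matrices.

## 2 Preliminaries

We first fix the class of distances. No behavior at the boundary of $\Omega$ is prescribed.

**Definition 2.1** *$\mathcal D(\Omega)$ is the class of functions $d:\Omega\times\Omega\to\Re$ with the following properties, where derivatives refer to the first argument:*

(i) *$d(\cdot,y)$ is strictly convex and twice differentiable, and $\nabla^2d$ is continuous on $\Omega\times\Omega$.*

(ii) *$d(y,y)=0$ and $\nabla d(y,y)=0$.*

(iii) *$Q(y):=\nabla^2d(y,y)$ is positive definite.*

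We write $G(x,y):=\nabla d(x,y)$. Then $G$ is continuous, $\langle G(x,y),x-y\rangle>0$ for $x\ne y$, and

$$G(x,y)=Q(y)(x-y)+o(\|x-y\|)\tag{7}$$

uniformly for $y$ in compact subsets of $\Omega$. On $\Omega^N$, distances are summed over the components and $G$ is applied componentwise.

By a *kernel* we mean a strictly convex $C^2$ function $\varphi$ on $(0,\infty)$ with $\varphi(1)=\varphi'(1)=0$ and $\theta=\varphi''(1)>0$. For every kernel, (3) belongs to $\mathcal D((0,\infty))$.

The Bregman distance of $h$ is $D_h(x,y):=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$.

**Definition 2.2** *A distance $d\in\mathcal D(\Omega)$ satisfies the three-point condition if there is $h\in C^2(\Omega)$ with $\nabla^2h=Q$ and*

$$\langle G(x,y),z-x\rangle\le D_h(z,y)-D_h(z,x)\qquad\forall x,y,z\in\Omega.\tag{8}$$

Since $Q$ determines $D_h$, this condition can be checked directly from $d$.

The *work* of a sequence $u^0,\dots,u^L$ in $\Omega$ relative to $z$ is

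$$\sum_{j=1}^L\langle G(u^j,u^{j-1}),z-u^j\rangle.$$

The sequence is a *loop at $z$* if $u^0=u^L=z$. In that case its work is taken relative to $z$, and we set $u^j:=z$ for $j<0$ and $j>L$.

**Lemma 2.1** *If no loop has positive work, then $d$ satisfies the three-point condition.*

**Proof.** Fix $z\in\Omega$. Every sequence with $u^L=u^0$ has nonpositive work relative to $z$. Otherwise, stepping from $z$ to $u^0$, repeating the sequence many times, and stepping back would give a loop with positive work.

Subdivide a polygonal path in $\Omega$ more and more finely. By (7), the work tends to the line integral of the continuous field $y\mapsto Q(y)(z-y)$. Over a closed polygon this integral is nonpositive in both orientations, so it vanishes. Hence the field is a gradient.

Subtracting the fields for two choices of $z$ shows that every column of $Q$ is a gradient. Thus $Q$ is the Jacobian of a $C^1$ map. Since $Q$ is symmetric and $\Omega$ is convex, this map is $\nabla h$ for some $h\in C^2(\Omega)$. Moreover,

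$$Q(y)(z-y)=-\nabla_yD_h(z,y).$$

Now go from $y$ to $x$ in one step, and return along the finely subdivided segment. In the limit we obtain

$$\langle G(x,y),z-x\rangle+D_h(z,x)-D_h(z,y)\le0.\qquad\square$$

The following standard fact is used in Section 6.

**Lemma 2.2** *Let nonnegative sequences satisfy $v_k\le(1+a_k)v_{k-1}+b_k-c_k$, where $\sum a_k<\infty$ and $\sum b_k<\infty$. Then $\{v_k\}$ converges and $\sum c_k<\infty$.*

**Proof.** Convergence is shown in [16, Chapter 2]. The second assertion follows by summation. □

## 3 Algorithm

We state the method for a monotone operator $T$ on $\Re^{nN}$. Problem (P) corresponds to $T=\partial f$.

**Step 1.** Select $d\in\mathcal D(\Omega)$ and $x^0\in\Omega^N$, and put $k:=1$.

**Step 2.** Select $\lambda_k>0$ and find $x^k\in\Omega^N$ with

$$0\in\lambda_kT(x^k)+G(x^k,x^{k-1}).\tag{9}$$

**Step 3.** Increase $k$ by one and go to Step 2.

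By strict convexity of $d(\cdot,y)$, inclusion (9) has at most one solution. A finite sequence satisfying (9) is called a *run*.

We formulate the two guarantees in a weak form, which makes their converse stronger. In particular, no regularity is required of the functions $H$ and $H'$ below.

**Definition 3.1** *A distance $d\in\mathcal D(\Omega)$ is* efficient *if there is $H:\Omega\times\Omega\to[0,\infty)$, vanishing on the diagonal, such that*

$$f(x^k)-f(z)\le\sigma_k^{-1}\sum_{i=1}^NH(z_i,x_i^0).$$

*It is* stable *if there are $H,H':\Omega\times\Omega\to[0,\infty)$, vanishing exactly on the diagonal, such that*

$$\sum_{i=1}^NH'(z_i,x_i^k)\le\sum_{i=1}^NH(z_i,x_i^0).$$

*In each case the inequality is required for every $N$, every convex piecewise linear $f:\Re^{nN}\to\Re$, every minimizer $z\in\Omega^N$ of $f$, every run with $T=\partial f$, and every $k\ge1$.*

The sufficiency of the three-point condition is known [2, 8].

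**Theorem 3.1** *If $d$ satisfies the three-point condition, then it is efficient and stable with $H=H'=D_h$. The two inequalities then hold for every closed proper convex $f$.*

**Proof.** For $z\in\Omega^N$, (8) and (9) give

$$\lambda_k(f(x^k)-f(z))\le\langle G(x^k,x^{k-1}),z-x^k\rangle\le D_h(z,x^{k-1})-D_h(z,x^k).$$

The choice $z=x^{k-1}$ shows that $f(x^k)$ is nonincreasing. If $z$ is a minimizer, then $D_h(z,x^k)$ is nonincreasing, and summation gives $\sigma_k(f(x^k)-f(z))\le D_h(z,x^0)$. □

For the converse we need a way to recognize runs.

**Lemma 3.1** *Let vectors $z,x^k,g^k$ and numbers $c_k,\lambda_k>0$, $1\le k\le K$, satisfy*

$$\langle g^k,z-x^k\rangle\ge c_k,\qquad \langle g^k,x^l-x^k\rangle\ge c_k\quad(k<l),\tag{10}$$

$$\frac{\lambda_k}{\lambda_l}\ge\frac{c_k-\langle g^k,x^l-x^k\rangle}{c_l}\quad(l<k).\tag{11}$$

*Then there is a convex piecewise linear $f\ge0$ with $f(z)=0$ such that, for all $k$,*

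$$-g^k\in\lambda_k\partial f(x^k),\qquad \lambda_kf(x^k)=c_k,\qquad \operatorname{dist}(x^k,\{f=0\})\ge c_k/\|g^k\|.$$

**Proof.** Put $f_k(x):=\lambda_k^{-1}(c_k-\langle g^k,x-x^k\rangle)$ and $f:=\max\{0,f_1,\dots,f_K\}$. By (10), we have $f(z)=0$, and $f_k(x^l)\le0$ for $k<l$. By (11), $f_k(x^l)\le c_l/\lambda_l=f_l(x^l)$ for $k>l$. Thus $f_l$ is active at $x^l$, which gives the first two assertions. If $f(x)=0$, then $\langle g^k,x-x^k\rangle\ge c_k$, which gives the third. □

Condition (11) can always be met by choosing the stepsizes successively large enough.

## 4 Characterization of Efficient Distances

A loop with positive work is not yet a counterexample. Condition (10) requires every step to point towards all later iterates, whereas a loop must turn back. We overcome this by running many copies of a loop, each delayed by one iteration relative to the preceding one.

For a loop $u$ at $z$ and an integer $s$, define

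$$\Gamma_u(s):=\sum_j\langle G(u^j,u^{j-1}),u^{j+s}-u^j\rangle.$$

Then $\Gamma_u(0)=0$, and $\Gamma_u(s)$ equals the work of $u$ for $s\ge L$. The delayed copies satisfy (10) if $\Gamma_u(s)$ is positive for every $s\ge1$. The key lemma shows that positivity for large $s$ is the only obstruction.

**Lemma 4.1** *Suppose that some loop at $\zeta\in\Omega$ has positive work. Then there are an integer $q$, a constant $c_0>0$, and a loop $u$ in $\Omega^q$ at $(\zeta,\dots,\zeta)$ such that $\Gamma_u(s)\ge2c_0$ for all $s\ge1$.*

**Proof.** Let $y^0,\dots,y^L$ be the given loop, and let $\gamma>0$ be its work. Choose $C\ge0$ with $\Gamma_y\ge-C$, and an integer $W\ge1+2C/\gamma$.

We first insert waiting periods by putting $\hat y^j:=y^{\lceil j/W\rceil}$. Since $G$ vanishes on the diagonal, $\Gamma_{\hat y}(s)=\Gamma_y(\lfloor s/W\rfloor)$ for $s\ge0$. Hence

$$\Gamma_{\hat y}(s)\ge\begin{cases}0,&1\le s<W,\\-C,&W\le s\le LW,\\ \gamma,&s>LW.\end{cases}\tag{12}$$

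Next we compensate for the middle range by a slow excursion. Let $M:=3LW$, and define $\beta>0$ by $\beta^2M=\gamma/2$. Put

$$a_j:=\beta\max\{0,M-|j-M|\},\qquad b_j:=a_j-a_{j-1},\qquad B(i):=\sum_jb_jb_{j+i}.$$

The nonzero $b_j$ consist of $M$ entries $\beta$ followed by $M$ entries $-\beta$. Therefore

$$B(i)=\begin{cases}\beta^2(2M-3i),&0\le i\le M,\\-\beta^2(2M-i),&M\le i\le2M,\\0,&i\ge2M.\end{cases}$$

Consider

$$\Psi(s):=\sum_jb_j(a_{j+s}-a_j)=\sum_{i=1}^sB(i).$$

For $1\le i\le LW$ we have $B(i)\ge\gamma/2$. Thus $\Psi(s)\ge\gamma s/2$ for $1\le s\le LW$.

Since $B$ is even and $\sum_{i\in\mathbb Z}B(i)=(\sum_jb_j)^2=0$, the final value of $\Psi$ is $-B(0)/2=-\gamma/2$. As $\Psi$ first increases from zero and is then nonincreasing, $\Psi(s)\ge-\gamma/2$ for all $s\ge1$. Together with (12) and the choice of $W$, this gives

$$\Gamma_{\hat y}(s)+\Psi(s)\ge\gamma/2\qquad\forall s\ge1.$$

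Finally, choose $e\in\Re^n$ with $\langle Q(\zeta)e,e\rangle=1$, and let $\epsilon:=(q-1)^{-1/2}$. For large $q$, the sequence $v^j:=\zeta+\epsilon a_je$ is a loop in $\Omega$. By (7) and the continuity of $Q$,

$$\Gamma_v(s)=\epsilon^2\Psi(s)+o(\epsilon^2).$$

The error is uniform in $s$, because the sum has at most $2M$ nonzero terms and $\{a_j\}$ is bounded. Let $u^j:=(\hat y^j,v^j,\dots,v^j)\in\Omega^q$. For large $q$ we get $\Gamma_u(s)=\Gamma_{\hat y}(s)+(q-1)\Gamma_v(s)\ge\gamma/4$ for all $s\ge1$. □

We can now prove the main result. The solution set of (P) is denoted by $X_*$.

**Theorem 4.1** *For $d\in\mathcal D(\Omega)$, the following statements are equivalent:*

(i) *$d$ is efficient.*

(ii) *$d$ is stable.*

(iii) *$d$ satisfies the three-point condition.*

*If they fail, there are $\zeta\in\Omega$, an integer $N_0$, a point $\xi\in\Omega^{N_0}$ and $c>0$ with the following property. For every sufficiently large $N$, there are a convex piecewise linear $f$ with minimizer $z=(\zeta,\dots,\zeta)$, stepsizes, and a run from $x^0=(\xi,\zeta,\dots,\zeta)$ whose last iterate satisfies*

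$$\sigma_K(f(x^K)-f(z))\ge cN,\qquad \operatorname{dist}(x^K,X_*)^2\ge cN.$$

**Proof.** By Theorem 3.1, (iii) implies (i) and (ii). Suppose that (iii) fails. Lemmas 2.1 and 4.1 provide $\zeta$ and a loop $u^0,\dots,u^L$ in $\Omega^q$ with $\Gamma_u(s)\ge2c_0$ for $s\ge1$. Choose $w\in\Omega\setminus\{\zeta\}$ so close to $\zeta$ that $\|G(w,\zeta)\|\,\|w-\zeta\|\le c_0$. Put $\bar w:=(w+\zeta)/2$ and

$$\kappa:=\langle G(\bar w,w),\zeta-\bar w\rangle=\langle G(\bar w,w),\bar w-w\rangle>0.$$

Given $K\ge2$, we define $x^0,\dots,x^K$ by means of two groups of components.

- The first group has one block in $\Omega^q$ for each $i=1-L,\dots,K-1$. At time $k$, block $i$ equals $u^{k-i}$.
- The second group has one component in $\Omega$ for each $i=1,\dots,K-1$. At time $k$, it equals $\zeta$ if $k<i$, equals $w$ if $i\le k<K$, and equals $\bar w$ if $k=K$.

At time zero, only the blocks with $i<0$ can differ from $z$, and they do not depend on $K$. They form $\xi$.

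Let $g^k:=G(x^k,x^{k-1})$. For $1\le k\le K$, the index $j=k-i$ covers $1,\dots,L$. Hence the first group contributes $\Gamma_u(l-k)$ to $\langle g^k,x^l-x^k\rangle$ and $\Gamma_u(L)$ to $\langle g^k,z-x^k\rangle$. For $l>k$, both contributions are at least $2c_0$.

At a time $k<K$, exactly one component of the second group moves, from $\zeta$ to $w$. Its later values and its value in $z$ lie on the segment $[\zeta,w]$. It therefore contributes at least $-c_0$ to each inner product in (10). At time $K$, the second group contributes $(K-1)\kappa$ to $\langle g^K,z-x^K\rangle$. Thus (10) holds with

$$c_k=c_0\quad(k<K),\qquad c_K=(K-1)\kappa.$$

Choose stepsizes satisfying (11). By Lemma 3.1, the sequence is a run for a convex piecewise linear $f$ minimized at $z$. Since $\|g^K\|^2=O(K)$, both $\sigma_Kf(x^K)$ and $\operatorname{dist}(x^K,X_*)^2$ are bounded below by a positive multiple of $K$.

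The construction uses $q(K+L-1)+K-1$ components. Given $N$, take the largest admissible $K$ and add components that stay at $\zeta$. This proves the stated estimates.

For any $H$ vanishing on the diagonal, $\sum_iH(z_i,x_i^0)$ is independent of $N$. Hence (i) fails. So does (ii), because $\sum_iH'(z_i,x_i^K)\ge(K-1)H'(\zeta,\bar w)$. □

**Corollary 4.1** *A distance $d\in\mathcal D(\Re^n)$ is efficient if and only if it is a Bregman distance.*

**Proof.** By the identity

$$D_h(z,y)-D_h(z,x)=\langle\nabla h(x)-\nabla h(y),z-x\rangle+D_h(x,y),$$

inequality (8) is equivalent to

$$\langle G(x,y)-\nabla h(x)+\nabla h(y),z-x\rangle\le D_h(x,y).$$

This holds for all $z\in\Re^n$ exactly when $G(x,y)=\nabla h(x)-\nabla h(y)$. Since $d(y,y)=0$, that means $d=D_h$. □

For general $\Omega$, the same inequality says that $G$ may deviate from a Bregman gradient only by an approximate normal vector to $\Omega$. The freedom in choosing a kernel thus comes entirely from the constraints. The next theorem determines this freedom for homogeneous distances.

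**Theorem 4.2** *Let $\varphi$ be a kernel, let $r>0$, and let $d$ be given by (3).*

(i) *$d$ is efficient if and only if*

$$\theta\,\frac{t^r-1}{rt}\le\varphi'(t)\le\theta\int_1^ts^{r-2}\,ds\qquad\forall t>0.\tag{13}$$

(ii) *If (13) fails, there are $c>0$, $\Lambda>1$ and positive vectors $\xi,\xi'$ of equal length with the following property. For every sufficiently large $N$ and all stepsizes with $\lambda_{k+1}\ge\Lambda\lambda_k$, there is a convex piecewise linear $f$ on $\Re^N$ with a positive minimizer $z=(\xi',v)$ such that the run from $x^0=(\xi,v)$ satisfies, for some $K\le N$,*

$$\sigma_K(f(x^K)-f(z))\ge e^{cN},\qquad \operatorname{dist}(x^K,X_*)\ge e^{cN}.$$

**Proof.** (i) Here $G(x,y)=y^{r-1}\varphi'(x/y)$ and $h''(s)=\theta s^{r-2}$. Inequality (8) reads

$$(z-x)\,G(x,y)\le\theta\int_y^x(z-s)s^{r-2}\,ds.$$

By homogeneity we may take $y=1$ and $x=t$. Both sides are affine in $z$. The inequality therefore holds for all $z>0$ exactly when it holds for the constant terms and for the coefficients of $z$. These are the two inequalities in (13). Now apply Theorem 4.1.

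(ii) Take the loop $u^0,\dots,u^L$ provided by Lemmas 2.1 and 4.1, and define

$$\Gamma^\rho(s):=\sum_{j=1}^L\rho^{-rj}\langle G(u^j,u^{j-1}),u^{j+s}-u^j\rangle.$$

This function is constant for $s\ge L$ and for $s\le-L$. We can therefore fix $\rho>1$ close to one, and $C\ge0$, such that $\Gamma^\rho(s)\ge c_0$ for $s\ge1$ and $\Gamma^\rho(s)\ge-C$ for all $s$.

For $i=1-L,\dots,K-1$, let block $i$ of $x^k$ be $\rho^iu^{k-i}$, and let block $i$ of $z$ be $\rho^iu^0$. Again $x^0$ and $z$ differ only in the blocks with $i<0$. With $g^k:=G(x^k,x^{k-1})$, homogeneity gives

$$\langle g^k,x^l-x^k\rangle=\rho^{rk}\Gamma^\rho(l-k),\qquad \langle g^k,z-x^k\rangle=\rho^{rk}\Gamma^\rho(L),\qquad \|g^k\|=C'\rho^{(r-1)k}$$

for a constant $C'>0$. Hence (10) holds with $c_k=c_0\rho^{rk}$, and (11) holds if $\Lambda:=\rho^r(1+C/c_0)$. Lemma 3.1 yields

$$\sigma_Kf(x^K)\ge c_0\rho^{rK},\qquad \operatorname{dist}(x^K,X_*)\ge(c_0/C')\rho^K.$$

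It remains to take $K=\lfloor N/q\rfloor-L+1$ and to add constant components. □

For $r=1$, condition (13) is (4). For $r=2$, it is (6) with $\alpha=\theta/2$. For the kernel (5) with $r=2$, the upper inequality always holds, and

$$\varphi'(t)-\theta\,\frac{t^2-1}{2t}=\frac{(\nu-\mu)(t-1)^2}{2t}.$$

Thus the logarithmic-quadratic distance is efficient if and only if $\nu\ge\mu$.

**Remark 4.1** The instability also affects the infeasible method of [23]. On the orthant, its exact iteration is $0\in\lambda_k\partial f(x^k)+G(y^k,y^{k-1})$ with $y^k=x^k+\delta^k$ and $0<\delta^k\le\delta^0$. Use the sequence just constructed as $\{y^k\}$. If $\delta^0$ is small enough, passing from $y^k$ to $x^k$ changes each inner product involving $g^k$ in (10) and (11) by at most $c_k/2$. Lemma 3.1 then applies with $c_k/2$ and $2\Lambda$ in place of $c_k$ and $\Lambda$.

## 5 Constant Stepsizes

The preceding examples use growing stepsizes. For monotone operators in infinite dimension, the threshold $\nu=\mu$ is sharp even with a constant stepsize.

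On $\ell^2(\mathbb Z)$, let $(Tx)_i:=x_i-x_{i-1}$. Since $\langle Tx,x\rangle=\frac12\sum_i(x_i-x_{i-1})^2$, the operator $T$ is strictly monotone. The only solution of the complementarity problem $x\ge0$, $Tx\ge0$, $\langle x,Tx\rangle=0$ is $x=0$. For $r=2$, iteration (9) becomes

$$x_i^{k-1}\varphi'(x_i^k/x_i^{k-1})+\lambda(x_i^k-x_{i-1}^k)=0\qquad\forall i\in\mathbb Z.\tag{14}$$

By monotonicity, (14) has at most one positive solution in $\ell^2$. If (13) holds, multiplying (14) by $x_i^k$ and summing gives $\|x^k\|\le\|x^{k-1}\|$.

**Theorem 5.1** *Let $\varphi$ be a kernel that is $C^3$ near $1$, with $\beta:=-\varphi'''(1)/\theta>1$. Let $\lambda>\theta/(\beta-1)$. Then there is a positive $x^0\in\ell^2$ for which all iterates of (14) exist in $\ell^2$ and satisfy $\|x^k\|\ge ck^\gamma$, with constants $c,\gamma>0$. This applies to (5) whenever $0\le\nu<\mu$.*

**Proof.** Put $\tau:=\lambda/(\lambda+\theta)$. Then $\beta\tau>1$, so we can choose $p$ with $2<p<1+\beta\tau$. Let $\psi$ be the local inverse of $t\mapsto t+\varphi'(t)/\lambda$ near $1$. Equation (14) is satisfied if

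$$x_i^k=x_i^{k-1}\psi(x_{i-1}^k/x_i^{k-1}).$$

Differentiation gives $\psi(1)=1$, $\psi'(1)=\tau$ and $\psi''(1)=\beta\tau^2(1-\tau)$. The function $(1-\tau+\tau t^p)^{1/p}$ has the same value and slope at $1$, and the smaller second derivative $(p-1)\tau(1-\tau)$. Hence, for a small $\eta>0$,

$$\psi(t)^p\ge1-\tau+\tau t^p\qquad\text{whenever }|\log t|\le\eta.\tag{15}$$

Let $a(s):=\log\psi(e^s)$ and $b(s):=s-a(s)$. Both vanish at zero. Since $a'(0)=\tau\in(0,1)$, we may assume that both are strictly increasing on $[-\eta,\eta]$.

Let $\mathcal K$ be the set of positive $y\in\ell^2$ such that $\log(y_{i-1}/y_i)$ lies in $[b(-\eta),b(\eta)]$ for all $i$ and equals $b(-\eta)$ for $i\le0$. Taking this logarithm equal to $b(\eta)$ for $i\ge1$ gives a sequence that decays geometrically in both directions. Thus $\mathcal K\ne\emptyset$, and we choose $x^0\in\mathcal K$.

We show that one iteration maps $\mathcal K$ into itself. For $y\in\mathcal K$, put $s_i:=-\eta$ for $i\le0$ and

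$$s_i:=a(s_{i-1})+\log(y_{i-1}/y_i)\qquad\text{for }i\ge1.$$

This recursion also holds for $i\le0$. Since $a(\pm\eta)+b(\pm\eta)=\pm\eta$, induction gives $|s_i|\le\eta$. Define $x_i:=y_ie^{a(s_i)}$. Then $x\in\ell^2$ and

$$\log(x_{i-1}/y_i)=s_i,\qquad \log(x_{i-1}/x_i)=b(s_i).$$

Hence $x$ is the iterate following $y$, and $x\in\mathcal K$.

By (15), we have $x_i^p\ge(1-\tau)y_i^p+\tau x_{i-1}^p$. Repeated substitution gives the componentwise inequality $x^p\ge\varpi*y^p$, where $\varpi_j:=(1-\tau)\tau^j$ for $j\ge0$ and $\varpi_j:=0$ for $j<0$. Consequently

$$(x^k)^p\ge w^k:=\varpi^{*k}*(x^0)^p.$$

The sum of the entries of $w^k$ is a positive number independent of $k$. For $|\omega|\le\pi$, the Fourier transform of $\varpi$ satisfies

$$|\hat\varpi(\omega)|^2=\frac{(1-\tau)^2}{(1-\tau)^2+2\tau(1-\cos\omega)}\le e^{-c_1\omega^2}$$

with some $c_1>0$. Fourier inversion gives $\|w^k\|_\infty=O(k^{-1/2})$. Since $p>2$, we conclude that

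$$\|x^k\|^2\ge\sum_i(w_i^k)^{2/p}\ge\|w^k\|_1\|w^k\|_\infty^{2/p-1}\ge c_2k^{1/2-1/p}$$

with $c_2>0$. For (5), we have $\beta=2\mu/(\mu+\nu)$. □

## 6 Semidefinite Constraints

Let $\Omega$ now be the cone of positive definite $n\times n$ matrices, with $n\ge2$. For Bregman distances on this cone, the usual proof of convergence of the whole sequence breaks down at the boundary [2, 12, 15]. It is therefore desirable to have a matrix version of (5) that satisfies (8) with a quadratic $h$.

Theorem 4.1 rules out the direct transcription.

**Proposition 6.1** *For all $\mu,\nu>0$, the distance*

$$\frac\nu2\|X-Y\|^2+\mu\operatorname{tr}\big(Y^2\log Y-Y^2\log X+XY-Y^2\big)$$

*is neither efficient nor stable.*

**Proof.** This distance belongs to $\mathcal D(\Omega)$, since the logarithm is smooth and operator concave. Use the representation $\log X=\int_0^\infty\big((1+s)^{-1}I-(X+sI)^{-1}\big)\,ds$. In an eigenbasis of $Y$, with eigenvalues $y_a$, it gives

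$$\langle Q(Y)\Delta,\Delta\rangle=\nu\|\Delta\|^2+2\mu\sum_{a,b}\Delta_{ab}^2\int_0^\infty\frac{y_a^2\,ds}{(y_a+s)^2(y_b+s)}.$$

Thus $Q(Y)\Delta=(\mu+\nu)\Delta$ whenever $\Delta$ commutes with $Y$. If $Q=\nabla^2h$, integration along the segment from $I$ to $Y$ gives $\nabla h(Y)-\nabla h(I)=(\mu+\nu)(Y-I)$. Then $Q$ is constant. However, the integral above is unbounded as $y_b\to0$ with $y_a$ fixed. Hence the three-point condition fails. □

A suitable distance is obtained from nested principal minors. Weighted barriers of this type were studied by Chua [10]. Here both the subspaces and the weights are taken from $Y$.

Let $y_1\ge\dots\ge y_n>0$ be the eigenvalues of $Y$, and put $y_{n+1}:=0$. Let $U_j$ consist of the first $j$ vectors of a corresponding orthonormal eigenbasis. Define

$$w_j:=y_j^2-y_{j+1}^2,\qquad P_j:=U_j\operatorname{diag}(y_1,\dots,y_j)^{-1/2},\qquad E_j:=P_j^T(X-Y)P_j,$$

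so that $I+E_j=P_j^TXP_j$. With $\theta:=\mu+\nu$, set

$$d(X,Y):=\frac\theta2\|X-Y\|^2+\mu\sum_{j=1}^nw_j\Big(\operatorname{tr}E_j-\tfrac12\|E_j\|^2-\log\det(I+E_j)\Big).\tag{16}$$

Since $w_j=0$ when $y_j=y_{j+1}$, this does not depend on the choice of eigenbasis. For commuting $X$ and $Y$, it reduces to the logarithmic-quadratic distance between their corresponding eigenvalues.

**Lemma 6.1** *Let $\mu,\nu>0$. The distance (16) belongs to $\mathcal D(\Omega)$. The function $d(\cdot,Y)$ is strongly convex and tends to $+\infty$ at the boundary of $\Omega$. For $X,Y\succ0$ and $Z\succeq0$,*

$$\langle G(X,Y),Z-X\rangle\le\frac\theta2\big(\|Z-Y\|^2-\|Z-X\|^2\big)-\frac{\nu-\mu}2\|X-Y\|^2.\tag{17}$$

*In particular, $d$ is efficient and stable if $\nu\ge\mu$.*

**Proof.** Write $\Delta:=X-Y$ in the eigenbasis of $Y$. Then

$$\sum_jw_j\|E_j\|^2=\sum_{a,b}\frac{\min\{y_a,y_b\}^2}{y_ay_b}\,\Delta_{ab}^2\le\|\Delta\|^2.\tag{18}$$

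Thus $d(\cdot,Y)$ is the sum of $\frac\nu2\|\Delta\|^2$, a nonnegative quadratic form in $\Delta$, and the nonnegative convex functions $\mu w_j(\operatorname{tr}E_j-\log\det(I+E_j))$. This proves strong convexity. The barrier property follows from $w_n>0$.

The Hessian is continuous in $X$, the eigenvalues and the eigenbasis. It is therefore continuous in $(X,Y)$, as one sees by passing to subsequences with convergent eigenbases.

Differentiation gives $G(X,Y)=\theta\Delta-\mu R$, where

$$R:=\sum_jw_jP_jE_j^2(I+E_j)^{-1}P_j^T\succeq0.$$

In particular, $G(Y,Y)=0$ and $Q(Y)$ is $\theta$ times the identity. By (18), $\langle R,X\rangle=\sum_jw_j\|E_j\|^2\le\|\Delta\|^2$. Since $\langle R,Z\rangle\ge0$, we get

$$\langle G(X,Y),Z-X\rangle\le\theta\langle\Delta,Z-X\rangle+\mu\|\Delta\|^2.$$

The identity $2\langle\Delta,Z-X\rangle=\|Z-Y\|^2-\|Z-X\|^2-\|\Delta\|^2$ now gives (17). □

Inequality (17) is the exact counterpart of the vector inequality in [4, 23]. We combine it with the shifted constraints of [23], following the pattern of the polyhedral proofs in [6, 23].

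Let $T$ be maximal monotone on the symmetric matrices, and let $\mathcal N$ be the normal cone operator of the positive semidefinite cone. Take any symmetric $X^0$ and $\delta_0>0$ with $Y^0:=X^0+\delta_0I\succ0$. With the distance (16), iterate

$$0\in\lambda_kT(X^k)+G(Y^k,Y^{k-1}),\qquad Y^k=X^k+\delta_kI\succ0.\tag{19}$$

**Theorem 6.1** *Let $\nu>\mu>0$ and $\inf_k\lambda_k>0$. Let $\{\delta_k\}$ be positive and nonincreasing with $\sum_k\lambda_k\delta_k<\infty$. Suppose that $T+\mathcal N$ has a zero, and that either $T+\mathcal N$ is maximal monotone or $T=\partial f$ for a closed proper convex $f$. Then (19) is well defined, and $\{X^k\}$ converges to a zero of $T+\mathcal N$.*

**Proof.** The domain of $T$ contains a positive semidefinite matrix, which is interior to the domain of $X\mapsto d(X+\delta_kI,Y^{k-1})$. A sum of two maximal monotone operators is maximal when the domain of one meets the interior of the domain of the other [18]. By Lemma 6.1, the operator in (19) is thus maximal and strongly monotone, so it has a unique zero.

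Put $T^k:=-\lambda_k^{-1}G(Y^k,Y^{k-1})\in T(X^k)$ and $\Delta^k:=Y^k-Y^{k-1}$. For $Z\succeq0$, applying (17) to $Z+\delta_kI$ gives

$$\lambda_k\langle T^k,X^k-Z\rangle\le\frac\theta2\big(\|Z-X^k+\Delta^k\|^2-\|Z-X^k\|^2\big)-\frac{\nu-\mu}2\|\Delta^k\|^2.\tag{20}$$

An element of $(T+\mathcal N)(Z)$ has the form $U-V$ with $U\in T(Z)$, $V\succeq0$ and $\langle V,Z\rangle=0$. Monotonicity and $X^k\succeq-\delta_kI$ imply

$$\langle U-V,X^k-Z\rangle\le\langle T^k,X^k-Z\rangle+\delta_k\operatorname{tr}V.\tag{21}$$

First let $Z$ be a zero of $T+\mathcal N$, and take $U=V$. Put $r_k:=\|X^k-Z\|$ and $e_k:=\sqrt n(\delta_{k-1}-\delta_k)$. Then (20) and (21) give

$$r_k^2\le(r_{k-1}+e_k)^2+\frac{2\operatorname{tr}V}\theta\lambda_k\delta_k-\frac{\nu-\mu}\theta\|\Delta^k\|^2.$$

We have $\sum e_k<\infty$ and $(r+e)^2\le(1+e)r^2+e+e^2$. By Lemma 2.2, $\{r_k\}$ converges and $\Delta^k\to0$. In particular, $\{X^k\}$ is bounded. It follows from (20) and $\inf_k\lambda_k>0$ that

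$$\limsup_{k\to\infty}\,\langle T^k,X^k-Z\rangle\le0\qquad\forall Z\succeq0.\tag{22}$$

Let $\bar X$ be an accumulation point of $\{X^k\}$. Since $\delta_k\to0$, we have $\bar X\succeq0$. By (21) and (22), $\langle U-V,Z-\bar X\rangle\ge0$ on the whole graph of $T+\mathcal N$. If this operator is maximal, then $\bar X$ is one of its zeros.

If $T=\partial f$, take a zero $Z$ with associated $V\in\partial f(Z)$. By (22) and lower semicontinuity, $f(\bar X)\le f(Z)$. On the other hand, $f(\bar X)\ge f(Z)+\langle V,\bar X\rangle$. Hence $\langle V,\bar X\rangle=0$ and $f(\bar X)=f(Z)$, so that $V\in\partial f(\bar X)$. Again $\bar X$ is a zero.

In both cases $\{\|X^k-\bar X\|\}$ converges, and its limit is zero because $\bar X$ is an accumulation point. □

## 7 Conclusion

We have shown that, for sums of smooth nondegenerate distances, the three-point inequality is necessary for efficiency or stability bounds that are uniform in the dimension and the stepsizes. In this sense the classical class (4) of $\varphi$-divergences cannot be enlarged, and the second-order condition (6) can be relaxed only to its endpoint. The characterization also distinguishes a stable matrix version of the logarithmic-quadratic distance from the unstable direct one.

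Two questions are not answered here. The first is to characterize the distances that are stable for monotone operators when the stepsize is constant, for which Theorem 5.1 gives only a necessary condition in $\ell^2$. The second is whether the logarithmic-quadratic method with $\nu<\mu$ can fail to converge in a fixed finite dimension.

## References

[1] F. Alvarez, J. Bolte, and O. Brahic, "Hessian Riemannian gradient flows in convex programming," *SIAM Journal on Control and Optimization*, 43, 2004, 477–501.

[2] A. Auslender and M. Teboulle, "Interior gradient and proximal methods for convex and conic optimization," *SIAM Journal on Optimization*, 16, 2006, 697–725.

[3] A. Auslender, M. Teboulle, and S. Ben-Tiba, "A logarithmic-quadratic proximal method for variational inequalities," *Computational Optimization and Applications*, 12, 1999, 31–40.

[4] A. Auslender, M. Teboulle, and S. Ben-Tiba, "Interior proximal and multiplier methods based on second order homogeneous kernels," *Mathematics of Operations Research*, 24, 1999, 645–668.

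[5] R. Burachik and J. Dutta, "Inexact proximal point methods for variational inequality problems," *SIAM Journal on Optimization*, 20, 2010, 2653–2678.

[6] R.S. Burachik, J.O. Lopes, and G.J.P. Da Silva, "An inexact interior point proximal method for the variational inequality problem," *Computational and Applied Mathematics*, 28, 2009, 15–36.

[7] Y. Censor and S.A. Zenios, "Proximal minimization algorithm with D-functions," *Journal of Optimization Theory and Applications*, 73, 1992, 451–464.

[8] G. Chen and M. Teboulle, "Convergence analysis of a proximal-like minimization algorithm using Bregman functions," *SIAM Journal on Optimization*, 3, 1993, 538–543.

[9] H. Chen, J. Fan, and A.M.-C. So, "A unified framework for iterate convergence of Bregman proximal methods," arXiv:2608.05536, 2026.

[10] C.B. Chua, "A new notion of weighted centers for semidefinite programming," *SIAM Journal on Optimization*, 16, 2006, 1092–1109.

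[11] A. De Marchi, Y. Malitsky, and A.B. Taylor, "Mirror descent algorithms with logarithmic barriers," arXiv:2608.22834, 2026.

[12] M. Doljansky and M. Teboulle, "An interior proximal algorithm and the exponential multiplier method for semidefinite programming," *SIAM Journal on Optimization*, 9, 1998, 1–13.

[13] O. Güler, "On the convergence of the proximal point algorithm for convex minimization," *SIAM Journal on Control and Optimization*, 29, 1991, 403–419.

[14] A.N. Iusem, B.F. Svaiter, and M. Teboulle, "Entropy-like proximal methods in convex programming," *Mathematics of Operations Research*, 19, 1994, 790–814.

[15] E. Pauwels, "On the nature of Bregman functions," *Operations Research Letters*, 57, 2024.

[16] B.T. Polyak, *Introduction to Optimization*, Optimization Software, New York, 1987.

[17] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

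[18] R.T. Rockafellar, "On the maximality of sums of nonlinear monotone operators," *Transactions of the American Mathematical Society*, 149, 1970, 75–88.

[19] R.T. Rockafellar, "Monotone operators and the proximal point algorithm," *SIAM Journal on Control and Optimization*, 14, 1976, 877–898.

[20] P.J.S. Silva and J. Eckstein, "Double-regularization proximal methods, with complementarity applications," *Computational Optimization and Applications*, 33, 2006, 115–156.

[21] A.B. Taylor, J.M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Mathematical Programming*, 161, 2017, 307–345.

[22] M. Teboulle, "Convergence of proximal-like algorithms," *SIAM Journal on Optimization*, 7, 1997, 1069–1083.

[23] N. Yamashita, C. Kanzow, T. Morimoto, and M. Fukushima, "An infeasible interior proximal method for convex programming problems with linear constraints," *Journal of Nonlinear and Convex Analysis*, 2, 2001, 139–156.
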